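# Exact minimax power for testing equality of high-dimensional correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best possible power for testing that $K$ populations share a correlation matrix, when $K$ is fixed and the ratio of the dimension $p$ to each sample size tends to a limit in $(0,1)$. The populations have independent components satisfying a Poincaré inequality, and their correlation matrices need only be nonsingular. Against alternatives at distance $\varepsilon$ from the null hypothesis, in a scale-free form of Nagao's distance, the minimax power at level $\alpha$ is
$$\Phi\Big(\frac{(N-p)\varepsilon^2}{2p\sqrt{K-1}}-q_{1-\alpha}\Big)+o(1),$$
where $N$ is the total number of degrees of freedom. One test attains this power for every $\varepsilon$. No test does better, even for Gaussian data and even if it must hold its level only when the covariance matrices are equal. In this sense the unknown variances cost nothing. The restriction on the dimension is necessary: if one Gaussian sample has at most $p$ observations, the minimax power equals $\alpha$ for all small $\varepsilon$. The main tool is an extrapolation over nested subsamples, which recovers the value that a covariance test statistic would take if the variance ratios were known.

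*Key words and phrases.* Correlation matrices, dense alternatives, minimax power, nuisance parameters, random matrices.

## 1. Introduction

Suppose that we observe $K\ge2$ independent samples in $\mathbb R^p$. The $\ell$th sample $z^{(\ell)}_1,\dots,z^{(\ell)}_{n_\ell+1}$ has population covariance matrix $\Sigma_\ell$, population correlation matrix $R_\ell$ and sample covariance matrix $S_\ell$, with divisor $n_\ell$. We wish to test
$$H_0:R_1=\cdots=R_K,$$
with all means and variances unknown. Put $N=\sum_\ell n_\ell$, $\kappa_\ell=n_\ell/N$, $y_\ell=p/n_\ell$ and $y=p/N$. For tuples of matrices $S=(S_\ell)$ and $A=(A_\ell)$, write $\bar S=\sum_\ell\kappa_\ell S_\ell$ and $A\cdot S=(A_\ell S_\ell A_\ell^T)$. We measure the departure from $H_0$ by
$$\delta=\inf_D\Delta(D\cdot\Sigma),\qquad \Delta^2(\Sigma)=\sum_\ell\kappa_\ell\operatorname{tr}\big[(\bar\Sigma^{-1}\Sigma_\ell-I)^2\big],$$
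where $D$ ranges over tuples of positive diagonal matrices.

The quantity $\Delta^2$ is the population form of the criterion of Nagao (1973), and $\delta$ depends only on $R_1,\dots,R_K$. For Gaussian data, fixed $p$ and local alternatives, $N\delta^2/2$ is asymptotically the noncentrality parameter of the likelihood ratio test. See Kuketayev (2026) for the underlying quotient geometry.

### 1.1. Existing literature

For fixed $p$, the problem goes back to Kullback (1967) and Jennrich (1970). In high dimensions, Cai and Zhang (2016) and Zhou et al. (2019) studied extreme value statistics aimed at sparse differences.

Our starting point is Zheng, Cheng, Guo and Zhu (2019). They constructed one, two and multiple sample tests for dense and sparse alternatives, assuming four moments, bounded $\|R_\ell\|$ and any positive limits of $p/n_\ell$. They bounded the order of the separation from below for one and two samples. They also observed that correlation hypotheses are harder to handle than covariance hypotheses. Zou et al. (2024) treated linear structures of one correlation matrix. These works do not identify the best attainable power, or say whether the unknown variances reduce it.

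Exact power results are known mainly for one sample. Cai and Ma (2013) found the minimax rate for testing $\Sigma=I$. Butucea and Zgheib (2016) obtained sharp constants over ellipsoids, and Leung and Shao (2019) computed the power of Rao's test of $R=I$. Hansen, Ploberger and Tong (2026) derived the power envelope against a dense Gaussian mixture, for a specified covariance matrix and for $R=I$. In all these problems the null correlation matrix is known.

For several covariance matrices, null distributions of invariant statistics were derived by Bai et al. (2009), Jiang and Yang (2013) and Zhang, Hu and Bai (2020). Johnstone and Onatski (2020) found the envelope of eigenvalue-based tests against rank-one alternatives.

### 1.2. Our contributions

Results (I)–(III) hold under Assumptions (a) and (b) below. These require independent components satisfying a Poincaré inequality, and limits of $p/n_\ell$ in $(0,1)$. They put no bound on $\|R_\ell\|$ or $\|R_\ell^{-1}\|$.

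(I) We give a general way to turn an invariant trace statistic for covariance matrices into a statistic for correlation matrices. Under the null and nearby alternatives, it differs by $o_P(1)$ from the statistic computed with the population scale ratios (Theorem 2.1).

(II) We obtain a test whose size tends to $\alpha$ uniformly over the null hypothesis, and we derive its power (Theorems 2.2 and 2.3).

(III) We prove that this test attains the exact minimax power among all tests, and that knowing the variance ratios would not increase that power (Theorem 2.4). To our knowledge, this is the first exact optimality result for comparing correlation matrices with $p$ proportional to the sample sizes.

(IV) We show that this conclusion fails as soon as $p>\min_\ell n_\ell$. Some Gaussian alternatives are then undetectable, however extreme they are made (Theorem 3.1).

Section 2 presents the test and its properties. Section 3 treats larger dimensions, and Section 4 estimates the kurtoses. The longer proofs are in the Appendices.

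## 2. Test statistics for the two and multiple sample testing problems

### 2.1. Test statistics

**Covariance statistics.** A *trace statistic* $F(S)$ is a constant plus a linear combination of terms of two kinds: $\log\det(\bar S^{-1}S_\ell)$, and traces of products of the matrices $\bar S^{-1}S_\ell$ and their inverses. The number of terms, the lengths of the products and the coefficients must stay bounded. We remove the overall scale of each sample by putting
$$F^\circ(S)=F(S^\circ),\qquad S_\ell^\circ=\frac{\gamma_\ell S_\ell}{(\det S_\ell)^{1/p}},\qquad \gamma_\ell=\prod_{j=0}^{p-1}(1-j/n_\ell)^{1/p}.$$
Our test uses the trace statistic
$$T(S)=\Delta^2(S)-2y\sum_\ell\operatorname{tr}(\bar S^{-1}S_\ell-I)-(K-1)y(p+1-y).\tag{2.1}$$

**Matching the scales.** Let $D_\ell(S)$ be the positive diagonal matrix $D$ that minimizes
$$\operatorname{tr}(S_1^{-1}DS_\ell D)-\log\det(S_1^{-1}DS_\ell D)-p,$$
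and let $\rho(S)$ be the sum of these minima over $\ell$. This is a strictly convex matrix scaling problem [Marshall and Olkin (1968)], and $D_1(S)=I$. The null hypothesis is equivalent to $\rho(\Sigma)=0$.

We would like to compute the *oracle value* $F^\circ(D(\Sigma)\cdot S)$. Substituting $D(S)$ for $D(\Sigma)$ produces the error $G(\Sigma,S)$, where
$$G(S,S')=F^\circ(D(S')\cdot S')-F^\circ(D(S)\cdot S').$$
Heuristically, each of the $(K-1)p$ fitted scales contributes an amount of order $1/N$ to this error. The total is then as large as the null standard deviation of $T$, so we estimate it.

**Extrapolation.** Fix $b>1$ with $b\lim y_\ell<1$ for all $\ell$. For $s\in[1,b]$, let $S^{[s]}$ be the tuple of sample covariance matrices of the first $\lfloor(n_\ell+1)/s\rfloor$ observations. Put $t(s)=1+(b-1)s/b$. Then $G(S^{[s]},S^{[t(s)]})$ is observable for $s\in[1,b]$. The required error corresponds to $s=0$, that is, to an infinite sample.

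Let $\Omega_m$ be the complex $1/m$-neighborhood of $[0,b]$. Choose finitely many nodes $s_i\in[1,b]$ and real weights $c_i$ such that
$$\Big|f(0)-\sum_ic_if(s_i)\Big|\le m^{-1}\sup_{\Omega_m}|f|\tag{2.2}$$
for every holomorphic $f$ on $\Omega_m$ that is real on the real axis. Such weights exist. Indeed, a holomorphic function vanishing on $[1,b]$ is zero, so the evaluations at points of $[1,b]$ span a dense subspace of the dual of the Bergman space of $\Omega_m$. Define
$$\widehat F=F^\circ(D(S)\cdot S)-\sum_ic_i\,G\big(S^{[s_i]},S^{[t(s_i)]}\big).$$
This statistic is unchanged when any variable in any sample is shifted or multiplied by a positive number.

Combining subsample sizes is the idea of the jackknife; see Koltchinskii (2022) for covariance functionals. Extrapolating to zero noise is the idea of Cook and Stefanski (1994). Here $p/n_\ell$ is not small, and we justify the extrapolation by analytic continuation.

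**The test.** With the kurtosis estimates $\hat\beta_\ell$ of Section 4, put
$$\zeta_p=\frac{\widehat T-y(1-y)^2\sum_\ell(1-\kappa_\ell)\hat\beta_\ell}{\sigma_p},\qquad\sigma_p=2y(1-y)\sqrt{K-1},$$
$$U_p=\rho(S)-p\sum_{\ell\ge2}\log\frac{\gamma_1}{(1-y_1)\gamma_\ell}.$$
The test $\phi_p$ rejects when $\zeta_p>q_{1-\alpha}$ or $U_p>u_p$. Here $\alpha\in(0,1)$, $q_{1-\alpha}=\Phi^{-1}(1-\alpha)$, and $u_p$ is a threshold. The second condition handles distant alternatives. If a matrix that must be inverted is singular, the statistics are set to zero.

### 2.2. Null distribution

**Assumption (a).** We have $z_i^{(\ell)}=\mu_\ell+\Gamma_\ell w_i^{(\ell)}$, where $\Gamma_\ell$ is any invertible $p\times p$ matrix. Within each sample, the entries of the $w_i^{(\ell)}$ are i.i.d. with mean 0 and variance 1. Their law satisfies $\operatorname{Var}f(w)\le c_0\,\mathrm Ef'(w)^2$ for all smooth $f$, with a fixed $c_0\ge1$. It may depend on $\ell$ and $p$. We write $\beta_\ell=\mathrm Ew^4-3$.

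This covers all log-concave innovations, including the Gaussian, uniform and Laplace laws and the gamma laws with shape at least one.

**Assumption (b).** The number $K$ is fixed, $p\to\infty$, and each $y_\ell$ converges to a limit in $(0,1)$.

**Theorem 2.1.** *Under Assumptions (a) and (b), let $F$ be a trace statistic. If $m=m_p\to\infty$ sufficiently slowly, then for every fixed $M$,*
$$\widehat F-F^\circ(D(\Sigma)\cdot S)\to0\quad\text{in probability},$$
*uniformly over the populations with $\rho(\Sigma)\le M$.*

The proof, in Appendix B, has four steps. We first show that $G$ is holomorphic, with dimension-free bounds, wherever certain projected gradients are bounded. We then bound these gradients and show that $G$ concentrates. Finally, we show that its limiting value is an analytic function of the reciprocal sample size.

Under $H_0$, the tuple $D(\Sigma)\cdot S$ comes from populations with a common covariance matrix. For Gaussian data, the law of the oracle value is therefore free of parameters. For the statistic $T$ we have the following limit.

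**Theorem 2.2.** *Under Assumptions (a) and (b), let $m_p\to\infty$ sufficiently slowly and let $u_p\to\infty$. Then, uniformly over $H_0$, $\zeta_p$ converges in distribution to $N(0,1)$ and $\mathrm E\phi_p\to\alpha$.*

**Remark 2.1.** The admissible growth of $m_p$, and of $u_p$ in the next theorem, depends only on $F$, $c_0$, the sample sizes and the chosen extrapolation scheme. It is obtained by a diagonal argument. We give no explicit rate and make no claim about finite-sample accuracy. Our tail assumption is also stronger than the four moments used by Zheng et al. (2019).

### 2.3. Power properties and optimality

Define
$$g_p(\varepsilon)=\Phi\Big(\frac{(N-p)\varepsilon^2}{2p\sqrt{K-1}}-q_{1-\alpha}\Big),\qquad\Delta_*=\Delta(D(\Sigma)\cdot\Sigma)\ge\delta .$$

**Theorem 2.3.** *Under Assumptions (a) and (b), let $m_p$ and $u_p$ tend to infinity sufficiently slowly. Then:*

(i) *for every fixed $M$, $\mathrm E\phi_p=g_p(\Delta_*)+o(1)$ uniformly over $\rho(\Sigma)\le M$;*

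(ii) *$\mathrm E\phi_p\ge g_p(\delta)-o(1)$ uniformly over all populations satisfying Assumption (a).*

Let $\mathcal P_p(\varepsilon)=\sup_\phi\inf_{\delta\ge\varepsilon}\mathrm E\phi$. The populations range over Assumption (a), and the supremum is over all tests, possibly randomized, of size at most $\alpha$ on $H_0$.

**Theorem 2.4.** *Under Assumption (b), for every fixed $\varepsilon>0$,*
$$\mathcal P_p(\varepsilon)=g_p(\varepsilon)+o(1).$$
*The same formula holds if the populations are restricted to be Gaussian. In either model, it also holds if the size constraint is imposed only when $\Sigma_1=\cdots=\Sigma_K$.*

A normal approximation to the classical noncentral chi-square law would give $N$ in place of $N-p$. Theorem 2.4 shows that no test can avoid the loss of these $p$ degrees of freedom, and that the unknown variances cause no further loss.

**Remark 2.2.** If the norms $\|R_\ell\|$ are bounded, then $\|R_k-R_\ell\|_F\le C\delta$. To see this, take any $\Sigma_\ell=D_\ell R_\ell D_\ell$ and rescale all populations together so that $\bar\Sigma$ has unit diagonal. Then $D_\ell$ and $\bar\Sigma$ are bounded, so $\|\Sigma_\ell-\bar\Sigma\|_F\le C\Delta$. The diagonal entries give $\|D_\ell-I\|_F\le C\Delta$, and hence $\|R_\ell-\bar\Sigma\|_F\le C\Delta$. Thus, under our assumptions, $\phi_p$ is consistent against the dense alternatives of Zheng et al. (2019).

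## 3. Testing when the dimension exceeds a sample size

The next result holds in finite samples.

**Theorem 3.1.** *Let the populations be Gaussian, with $1\le n_K<p$. For every test of size at most $\alpha$ on $H_0$ and every $\eta\in(0,1)$, there is an alternative such that:*

(i) *the power is at most $\alpha+\eta$;*

(ii) *however the variables are rescaled, some linear combination has variances in populations $1$ and $K$ whose ratio lies outside $[\eta,1/\eta]$.*

*In particular, the minimax power is exactly $\alpha$ whenever $0<\varepsilon^2<\min_\ell\kappa_\ell$.*

*Proof.* Let $\Sigma(v)$ be the covariance matrix of $(\xi_1,\dots,\xi_{p-1},\sum_{j<p}\xi_j+v\xi_p)$, where the $\xi_j$ are independent standard normal. Give the first $K-1$ populations the law $N(0,\Sigma(\sigma^2))$.

For population $K$, start from $N(0,\Sigma(v))$, divide variable $j<p$ by $d_j>0$, and add $\mu$ to variable $p$. Draw $(\mu,d)$ from a fixed density, and call the resulting law of the sample $Q_v$. The choice $v=\sigma^2$ gives a mixture of null distributions. The choice $v=\sigma<1$ gives a mixture of alternatives.

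Let $X$ contain the first $p-1$ columns of this sample. The last column is $\mu\mathbf 1+Xd$ plus independent $N(0,v^2I)$ noise. Given $X$, the vector $(\mu,d)$ has a density. The matrix $(\mathbf 1,X)$ has full row rank almost surely, because $n_K+1\le p$. Hence $Q_0$ has a density. By continuity of translation in $L^1$, $Q_v\to Q_0$ in total variation as $v\to0$. The two mixtures therefore merge as $\sigma\to0$, which gives (i).

The product $\Sigma_{pp}(\Sigma^{-1})_{pp}$ is invariant under rescaling and equals $(p-1+v^2)/v^2$ for $\Sigma(v)$. If $\eta\Sigma_1\preceq\Sigma_K\preceq\eta^{-1}\Sigma_1$, its values in the two populations would differ by a factor of at most $\eta^{-2}$. Here they differ by a factor of at least $1/(2\sigma^2)$. This gives (ii) for small $\sigma$.

For any vector $x\neq0$, the numbers $a_\ell=x^T\Sigma_\ell x/x^T\bar\Sigma x$ satisfy $a_\ell\le1/\kappa_\ell$ and $\Delta^2\ge\sum_\ell\kappa_\ell(a_\ell-1)^2$. So (ii) implies $\delta^2\ge\min_\ell\kappa_\ell-2\eta$, and the last assertion follows. ∎

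The failure is caused by the unknown variances. If $N-n_K\ge p$, equality of covariance matrices can be tested by the largest eigenvalue of $S_K$ relative to the other samples pooled. That test rejects the alternatives above with probability tending to one as $\sigma\to0$. Indeed, $z_p-\sum_{j<p}z_j$ has variance at least $\sigma^2$ in population $K$ and variance $\sigma^4$ in the others.

## 4. Estimation of the kurtoses

We use an affine invariant statistic of the type introduced by Mardia (1970). Let
$$h_{\ell i}=n_\ell^{-1}(z_i^{(\ell)}-\bar z^{(\ell)})^TS_\ell^{-1}(z_i^{(\ell)}-\bar z^{(\ell)}),\qquad V_\ell=\sum_i\Big(h_{\ell i}-\frac p{n_\ell+1}\Big)^2,$$
$$\hat\beta_\ell=\frac{V_\ell-2y_\ell(1-y_\ell)}{y_\ell(1-y_\ell)^2}.$$

**Lemma 4.1.** *Under Assumptions (a) and (b), $\hat\beta_\ell-\beta_\ell\to0$ in probability, uniformly over all populations.*

*Proof.* We use Appendix A. By invariance, take $\Gamma_\ell=I$ and $\mu_\ell=0$. On the event in (F2), the hat matrix is a $Cp^{-1/2}$-Lipschitz function of the data, and hence so is $V_\ell^{1/2}$. By (F1) and exchangeability, it suffices to compute $(n_\ell+1)\operatorname{Var}h_{\ell1}$.

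Put $v_i=(w_i,1)$ and $q=v_1^T(\sum_{i>1}v_iv_i^T)^{-1}v_1$. Then $h_{\ell1}+1/(n_\ell+1)=q/(1+q)$. Condition on the other observations, and let $Z$ be their sample covariance matrix.

By Lemma A.1 and the inverse Wishart moments, the conditional mean of $q$ is within $O(1/p)$ in $L^2$ of a constant $y_\ell/(1-y_\ell)+o(1)$. The conditional variance is
$$n_\ell^{-2}\Big\{2\operatorname{tr}Z^{-2}+\beta_\ell\sum_j(Z^{-1})_{jj}^2+O(\sqrt p)\Big\}=n_\ell^{-1}\Big\{\frac{2y_\ell}{(1-y_\ell)^3}+\frac{\beta_\ell y_\ell}{(1-y_\ell)^2}+o_P(1)\Big\}.$$
The conditional fourth central moment is $O(p^{-2})$. Linearizing $q/(1+q)$ multiplies the variance by $(1-y_\ell)^4$, which proves the lemma. ∎

## Appendix A: Preliminaries

We argue along arbitrary sequences of populations satisfying the stated bounds, so all conclusions are uniform. We write $\|\cdot\|$ for the spectral norm and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(p^{-k})$ for every $k$. Let $\mathcal K_M$ be the set of real symmetric tuples whose spectra lie in $[1/M,M]$.

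We use two standard facts.

**(F1)** An $L$-Lipschitz function $f$ of the innovations satisfies $\mathrm P(|f-\mathrm Ef|>t)\le Ce^{-ct/L}$ [Ledoux (2001)]. In particular, two sets of probability at least $\eta$ are within distance $C_\eta$ of each other, and all moments of the innovations are bounded. Also, $\mathrm E|w^TBw-\operatorname{tr}B|^r\le C_r\|B\|_F^r$ [Bai and Silverstein (2010), Lemma B.26].

**(F2)** Let $X$ be a $\nu\times p$ matrix of independent innovations, not necessarily identically distributed, with $p/(1-c)\le\nu\le p^2$. Then w.o.p. the spectrum of $X^TX/\nu$ is within $o(1)$ of $[(1-\sqrt{p/\nu})^2,(1+\sqrt{p/\nu})^2]$ [Bloemendal et al. (2014)].

On the event in (F2), a function that is $L$-Lipschitz in $X^TX/\nu$ for the Frobenius norm is $CLp^{-1/2}$-Lipschitz in $X$. We apply (F1) to a Lipschitz extension of it and call this *concentration*. Expectations of expressions containing inverses are restricted to such events.

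The centered covariance matrix is also well conditioned w.o.p., and we include this in (F2). Indeed, it is at least $d^2X^TX/\nu$, where $d$ is the distance from $\nu^{-1/2}\mathbf 1$ to the column space of $X$. Adding the columns one at a time gives
$$\mathrm Ed^2=\prod_{j=0}^{p-1}\Big(1-\frac{1+o(1)}{\nu-j}\Big)=1-p/\nu+o(1),$$
and $d^2$ concentrates.

**Words.** Let $Z_\ell=\nu_\ell^{-1}\sum_ix_{\ell i}x_{\ell i}^T$, where $x_{\ell i}=O_\ell w_{\ell i}$, the $O_\ell$ are deterministic orthogonal matrices, and the innovations are as in (F2). Fix $M$ large enough that w.o.p. $Z\in\mathcal K_M$, also after centering or deleting an observation.

A *pencil* is a matrix $cI+\sum_\ell c_\ell Z_\ell$ with bounded deterministic complex coefficients. A *word* is a sum of boundedly many products, of bounded length, of pencils and inverses of pencils. Each inverse must be bounded throughout $\mathcal K_M$.

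**Lemma A.1.** *Let $W$ be a word, and let $\mathsf m(W)$ be the value of $p^{-1}\mathrm E\operatorname{tr}W$ for Gaussian innovations. For every deterministic $B$,*
$$\mathrm E|\langle B,W-\mathsf m(W)I\rangle|^2\le C\|B\|_F^2/p.$$

*Proof.* Let $\|B\|_F=1$. The variance is $O(1/p)$ by concentration. For Gaussian innovations, $\mathrm EW=\mathsf m(W)I$ by orthogonal invariance. To compare the means, replace the observations by Gaussian ones, one at a time.

By the Sherman–Morrison formula, inserting an observation $x$ changes $\langle B,W\rangle$ by a bounded number of terms $\varphi(q)q'$. Here $q$ is a vector of forms $x^TAx/\nu_\ell$ with $\|A\|\le C$, and $q'=x^TB'x/\nu_\ell$ with $\|B'\|_F\le C$. The matrices $A$ and $B'$ do not depend on $x$.

The function $\varphi$ is rational, with denominators $1+cx^TY^{-1}x/\nu_\ell$ for the inverted pencils $Y$. Their reciprocals $1-cx^T(Y+cxx^T/\nu_\ell)^{-1}x/\nu_\ell$ are bounded w.o.p. Since $q$ concentrates, $\varphi$ has bounded derivatives near the conditional mean $\bar q$, again w.o.p.

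In every $L^r$, we have $q-\bar q=O(\sqrt p/\nu_\ell)$. The form $q'$ has conditional mean $O(\sqrt p/\nu_\ell)$ and fluctuation $O(1/\nu_\ell)$. Hence
$$\mathrm E_x[\varphi(q)q']=\varphi(\bar q)\operatorname{tr}B'/\nu_\ell+O(p^{-1/2}\nu_\ell^{-1}).$$
The main term does not depend on the law of $x$, and the errors sum to $O(p^{-1/2})$. ∎

The lemma has three consequences.

- The projection of $W-\mathsf m(W)I$ onto any deterministic space of at most $p+1$ dimensions is bounded in $L^2$. This applies to its diagonal in any fixed orthonormal basis.
- We have $\operatorname{tr}W=p\,\mathsf m(W)+O(1)$ in $L^2$.
- For the full samples, $\log\det Z_\ell=p\log\gamma_\ell+O_P(1)$. For Gaussian data this follows from Bartlett's decomposition. It transfers through $\log\det Z=\int_0^1\operatorname{tr}[(Z-I)\{I+s(Z-I)\}^{-1}]\,ds$.

These consequences survive centering and the deletion of one observation, which are bounded perturbations of bounded rank.

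**Standard position.** For a real matrix $B$ with positive eigenvalues, put
$$k(B)=\|B\|_F^2-p-2\log\det B=\|B-I\|_F^2+2\{\operatorname{tr}(B-I)-\log\det B\}.\tag{A.1}$$
The term in braces is nonnegative. Also, $k(B)=\sum_j(s_j^2-1-\log s_j^2)$, where the $s_j$ are the singular values of $B$. So a bound on $k(B)$ bounds both $\|B-I\|_F$ and $\|B^{-1}\|$.

Suppose that $\rho(\Sigma)\le M$. Remove the means, rescale population $\ell$ by $D_\ell(\Sigma)$, and multiply all observations by $L^{-1}$, where $L$ is the Cholesky factor of $\Sigma_1$. The observations become $C_\ell O_\ell w$, where $O_\ell$ is orthogonal and $C_\ell$ is lower triangular with positive diagonal and $k(C_\ell)\le M$. Optimality of $D_\ell(\Sigma)$ among its scalar multiples gives $\operatorname{tr}(C_\ell C_\ell^T)=p$. We call this the *standard position*.

## Appendix B: Proof of Theorem 2.1

Work in standard position. Diagonal rescalings now act through the $p$-dimensional algebra $\mathcal A=\{L^{-1}DL:D\text{ diagonal}\}$, whose elements have real eigenvalues. Let $\Pi_{\mathcal A}$ be the orthogonal projection onto $\mathcal A$. We continue to write $G$ for the function in these coordinates.

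Let $\mathcal U_M$ be the convex set of complex symmetric tuples within a small spectral distance $\eta_M$ of $\mathcal K_M$. Direct differentiation shows that $F$ and $F^\circ$ are holomorphic on $\mathcal U_M$. Their gradients $\nabla_\ell$ are bounded in spectral norm and Lipschitz in Frobenius norm, with constants free of $p$. Moreover, $\nabla_\ell F^\circ(S)S_\ell$ is the traceless part of $\nabla_\ell F(S^\circ)S_\ell^\circ$.

With $\lambda_\ell=p^{-1}\operatorname{tr}(S_1^{-1}S_\ell)$, define
$$\omega(S)=\sum_\ell\Big\{\|\Pi_{\mathcal A}(S_1^{-1}S_\ell-\lambda_\ell I)\|_F+\|\Pi_{\mathcal A}(\nabla_\ell F^\circ(S)S_\ell)\|_F\Big\}.$$
This function is Lipschitz on $\mathcal U_M$ in Frobenius norm.

**Step 1: holomorphic continuation.**

**Lemma B.1.** *Let $S(z)$ and $S'(z)$ map the unit disc holomorphically into $\mathcal U_M$. Suppose that they are real for real $z$, lie in $\mathcal K_M$ at $z=0$, and satisfy $\omega\le M'$ throughout. Then $G(S(z),S'(z))$ extends from real $z$ to a holomorphic function on $|z|<r$, bounded by $C$. The constants $r$ and $C$ depend on $M$ and $M'$, but not on $p$ or $\mathcal A$.*

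*Proof.* The function $F^\circ$ ignores scalar factors. So for real $S$ we may take the matching matrix $A=I+E$ to minimize
$$\Psi(A)=\operatorname{tr}(S_1^{-1}AS_\ell A^T)-2\lambda_\ell\log\det A$$
over the elements of $\mathcal A$ with positive eigenvalues. At $z=0$,
$$0\ge\Psi(A)-\Psi(I)\ge-2M'\|E\|_F+M^{-2}\|E\|_F^2+2\lambda_\ell(\operatorname{tr}E-\log\det A).$$
Since $\lambda_\ell\ge M^{-2}$, (A.1) bounds $k(A)$. Thus $\|A-I\|_F$ and $\|A^{-1}\|$ are bounded.

The stationarity equation is
$$\Pi_{\mathcal A}\{S_1(z)^{-1}AS_\ell(z)-\lambda_\ell(z)A^{-T}\}=0.$$
Let $|z|<1$, and let $A$ range over a small Frobenius ball in the complexification of $\mathcal A$, centered at the solution for $z=0$. The left side is holomorphic there. It is also bounded in Frobenius norm, because its value at $A=I$ has norm at most $M'$ and both $A-I$ and $A^{-1}-I$ are bounded in that norm.

At the center and $z=0$, its derivative in $A$ is a real symmetric operator with quadratic form
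$$\operatorname{tr}(S_1^{-1}VS_\ell V^T)+\lambda_\ell\operatorname{tr}[(A^{-1}V)^2]\ge M^{-2}\|V\|_F^2,\qquad V\in\mathcal A.$$
The inequality holds because $A^{-1}V\in\mathcal A$ has real eigenvalues. Cauchy's estimates and the contraction principle now give a holomorphic solution $A(z)$ on a disc of fixed radius, with $\|A(z)-A(0)\|_F\le C|z|$. For real $z$ this solution is real and keeps positive eigenvalues, so by convexity it is the minimizer.

Apply this construction to either $S$ or $S'$. For small $|z|$, the tuples $S'(z)$ and $A(z)\cdot S'(z)$ lie in a common set $\mathcal U_{M''}$. Taylor's formula gives
$$F^\circ(A\cdot S')-F^\circ(S')=2\sum_\ell\langle\nabla_\ell F^\circ(S')S'_\ell,E_\ell\rangle+O\Big(\sum_\ell\|E_\ell\|_F^2\Big).$$
This is bounded, since $E_\ell$ lies in the complexification of $\mathcal A$ and $\omega(S')\le M'$. The function $G$ is the difference of two such expressions. ∎

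Apply the lemma to complex lines with directions of small fixed Frobenius norm. It shows that, at any pair in $\mathcal K_M$ where $\omega$ is bounded, a perturbation of small Frobenius norm $d$ changes $G$ by at most $Cd$. It also bounds each derivative of $G$ at that pair in Frobenius norm.

**Step 2: bounding $\omega$.** Extend each sample to an infinite sequence. Let $S$ be computed from the first $\nu_\ell$ observations, with divisor $\nu_\ell$, where $\lfloor(n_\ell+1)/b\rfloor\le\nu_\ell\le p^2$. The divisor does not affect $G$. Put $S(z)=\Sigma+z(S-\Sigma)$.

By (F2), w.o.p. $S(z)\in\mathcal K_{M_1}$ for $z\in[0,1]$, and $S(z)\in\mathcal U_{M_1}$ for $z$ in a fixed thin neighborhood $\Omega$ of $[0,1]$. We claim that
$$\sup_{z\in\Omega}\omega(S(z))\le M_2\quad\text{w.o.p.},\tag{B.1}$$
where $M_1$, $M_2$ and $\Omega$ do not depend on $\nu$.

Fix $z$. Replacing $C_\ell$ by $I$ and omitting the centering changes $S(z)$ by $O(1)$ in Frobenius norm, and so changes $\omega$ by $O(1)$. The scalar factors in $S^\circ(z)$ concentrate within $O_P(1/p)$ of constants. Replacing them by those constants changes $\omega$ by $o_P(1)$.

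What remains consists of projections onto $\mathcal A$ of traceless parts of words. These are bounded in $L^2$ by Lemma A.1. So $\omega(S(z))$ has a bounded median, and concentration bounds it w.o.p. It is $C\sqrt p$-Lipschitz in $z$, and a union bound over a net of mesh $1/p$ proves (B.1).

**Step 3: concentration of $G$.** Let $S$ and $S'$ come from nested samples of sizes $\nu_\ell\ge\nu'_\ell$. We also allow all $\nu_\ell=\infty$, meaning $S=\Sigma$. Let $\mathcal G$ be the event that (F2) and (B.1) hold for both samples. On $\mathcal G$ we have $|G|\le C$.

Moving the innovations a bounded distance from a point of $\mathcal G$ moves $(S,S')$ by $O(p^{-1/2})$ in Frobenius norm. By Step 1, it changes $G$ by $O(p^{-1/2})$. By (F1), any subset of $\mathcal G$ whose probability is bounded below is within bounded distance of both $\{G\le\operatorname{med}G\}$ and $\{G\ge\operatorname{med}G\}$. Therefore
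$$G(S,S')-\mathrm E[G1_{\mathcal G}]\to0\quad\text{in probability}.\tag{B.2}$$

**Step 4: dependence on the sample sizes.** Apply Lemma B.1 at every point of $[0,1]$. On $\mathcal G$, the function $f(z)=G(S(z),S'(z))$ is then holomorphic and bounded by $C$ on a fixed convex neighborhood $\Omega'$ of $[0,1]$, symmetric about the real axis.

Let $\psi$ map the unit disc conformally onto $\Omega'$, with $\psi(0)=0$ and $\psi'(0)>0$. Let $P_k$ be the Taylor polynomial of degree $k$ of $f\circ\psi$, evaluated at $\psi^{-1}(1)$. It is a fixed linear combination of $f(0),\dots,f^{(k)}(0)$, and $|G(S,S')-P_k|\le Ce^{-ck}$ on $\mathcal G$.

The number $f^{(j)}(0)$ is the $j$th derivative of $G$ at $(\Sigma,\Sigma)$ in the direction $(S-\Sigma,S'-\Sigma)$. So $P_k$ is a polynomial of degree at most $k$ in $(S,S')$, with coefficients that do not depend on $\nu$ or $\nu'$. By Step 1, its second moment is at most a power of $p$. Since $\mathcal G$ holds w.o.p.,
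$$|\mathrm E[G1_{\mathcal G}]-\mathrm EP_k|\le Ce^{-ck}+o(1)\quad\text{for each fixed }k.\tag{B.3}$$

The entries of $S$ and $S'$ are quadratic polynomials in sample averages. Consider a joint cumulant of $r$ averages over $\nu_\ell$ observations and $r'$ averages over the first $\nu'_\ell$ of them. It is a constant times $\nu_\ell^{-r}(\nu'_\ell)^{1-r'}$ if $r'\ge1$, and a constant times $\nu_\ell^{1-r}$ if $r'=0$. Hence $\mathrm EP_k$ is a polynomial of degree at most $2k$ in
$$u_\ell=(n_\ell+1)/\nu_\ell,\qquad u_\ell'=(n_\ell+1)/\nu'_\ell .$$
The formula remains valid at $u=0$. By (B.3), this polynomial stays bounded along admissible points converging to any point of the open set $\{0<u_\ell<1<u'_\ell<b\}$. Interpolation at finitely many such points shows that its coefficients are bounded in $p$.

Pass to a subsequence along which the coefficients converge for every $k$. Let $\pi_k(s)$ be the limit polynomial on the line $u_\ell=s$, $u'_\ell=t(s)$. Let $e_p(s)$ be $\mathrm E[G1_{\mathcal G}]$ for the pair $(S^{[s]},S^{[t(s)]})$, now defined for all $s\in[0,b]$, with $S^{[0]}=\Sigma$. Then
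$$\limsup_p|e_p(s)-\pi_k(s)|\le Ce^{-ck},\qquad s\in[0,b].$$

So $e_p$ converges pointwise to $e=\lim_k\pi_k$, and $|\pi_{k+1}-\pi_k|\le Ce^{-ck}$ on $[0,b]$. A polynomial of degree $d$ bounded by 1 on $[0,b]$ is bounded by $\varrho^d$ on the Bernstein ellipse with parameter $\varrho$. Taking $\varrho$ close to 1 shows that $e$ is holomorphic and bounded by $C_M$ on $\Omega_m$ for all $m\ge m_0(M)$. These constants do not depend on the subsequence.

By (2.2), $\limsup_p|e_p(0)-\sum_ic_ie_p(s_i)|\le C_M/m$. On the other hand,
$$\widehat F-F^\circ(D(\Sigma)\cdot S)=G(\Sigma,S)-\sum_ic_iG(S^{[s_i]},S^{[t(s_i)]}).$$
By (B.2), this is at most $C_M/m+o_P(1)$ in absolute value, for fixed $M$ and $m\ge m_0(M)$. A diagonal argument over integers $m$ and $M$ completes the proof. ∎

## Appendix C: Proofs of Theorems 2.2 and 2.3

### C.1. The oracle statistic

**Proposition C.1.** *Suppose that $\Sigma_\ell=I+H_\ell$, with $\|H_\ell\|_F$, $|\operatorname{tr}H_\ell|$ and $\|\Sigma_\ell^{-1}\|$ bounded. Under Assumptions (a) and (b),*
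$$\sigma_p^{-1}\Big\{T(S)-(1-y)^2\Delta^2(\Sigma)-y(1-y)^2\sum_\ell(1-\kappa_\ell)\beta_\ell\Big\}$$
*converges in distribution to $N(0,1)$, and $T^\circ(S)-T(S)=o_P(1)$.*

*Proof.* Congruence by $\bar\Sigma^{-1/2}$ preserves the hypotheses, so assume $\sum_\ell\kappa_\ell H_\ell=0$.

Choose convergent functions $J_0=1,J_1,\dots,J_{K-1}$ of $\ell$ that are orthonormal for the weights $\kappa_\ell$. Regard them also as $N\times N$ diagonal matrices, constant on each sample. Sums over $a$ and $a'$ run from 1 to $K-1$, and $\tau=N^{-1}\operatorname{tr}$. We have
$$\sum_aJ_a(k)J_a(\ell)=1_{\{k=\ell\}}/\kappa_\ell-1.\tag{C.1}$$
Write $H_\ell=\sum_aJ_a(\ell)H^{(a)}$, so that $\Delta^2(\Sigma)=\sum_a\|H^{(a)}\|_F^2$.

**Step 1: Gaussian data with $H=0$.** Write $n_\ell S_\ell=X_\ell^TX_\ell$, and stack the $X_\ell$ into an $N\times p$ Gaussian matrix $X$. Let $P$ be the projection onto its columns and put $\tilde P=P-yI$. The $\ell$th diagonal block of $P$ has the same nonzero eigenvalues as $\kappa_\ell\bar S^{-1}S_\ell$. So (C.1) gives
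$$T(S)=\sum_a\operatorname{tr}(\tilde PJ_a\tilde PJ_a)-(K-1)y(1-y).\tag{C.2}$$

The matrix $\tilde P$ is traceless and orthogonally invariant, with $\tau(\tilde P^2)=y(1-y)$. Its covariance is therefore isotropic on traceless symmetric matrices, and
$$\mathrm E\operatorname{tr}(\tilde PJ_a\tilde PJ_a)=y(1-y)\frac{N(N-2)}{(N-1)(N+2)}.$$
Hence $\mathrm ET\to0$.

By Mingo and Popa (2013), $P$ and the family $\{J_a\}$ are asymptotically free, and real free of second order. For the alternating products of centered matrices in (C.2), their theorem states that the centered traces are jointly asymptotically normal. The covariances are sums, over rotations and reflections of one product against the other, of products of pair moments. Two rotations and two reflections contribute, giving $4\tau(\tilde P^2)^2\tau(J_aJ_{a'})^2$. The total variance is $\sigma_p^2+o(1)$.

**Step 2: Gaussian data with $H$ of finite rank.** Couple $S_\ell=\Sigma_\ell^{1/2}Z_\ell\Sigma_\ell^{1/2}$ with the null tuple $Z$. We shall show that
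$$T(S)-T(Z)=(1-y)^2\Delta^2(\Sigma)+o_P(1).\tag{C.3}$$
First let the $H^{(a)}$ be fixed $r\times r$ matrices acting on the last $r$ variables. Let $Y$ hold those columns, and let $\Pi$ project onto the orthogonal complement of the other columns. With $t=1-y$ and $U=\Pi Y(Y^T\Pi Y)^{-1/2}$, we have $\tilde P=tI-\Pi+UU^T$. The part of (C.2) that depends on $Y$ is
$$\sum_a\big\{2\operatorname{tr}[U^TJ_a(tI-\Pi)J_aU]+\|U^TJ_aU\|_F^2\big\}.$$

For bounded $B$ independent of $Y$,
$$N^{-1}Y^TBY=\tau(B)I+\sum_{a'}\tau(BJ_{a'})H^{(a')}+o_P(1).$$
Up to $o_P(1)$, freeness gives $\tau(\Pi J_a)=0$, $\tau(\Pi J_a\Pi J_{a'})=t^21_{\{a=a'\}}$ and
$$\tau(\Pi J_a^2\Pi J_{a'})=t^2\tau(J_a^2J_{a'}),\qquad\tau(\Pi J_a\Pi J_a\Pi J_{a'})=t^3\tau(J_a^2J_{a'}).$$
The contributions of the last two moments cancel, so the first term in braces has a limit free of $H$. Also $U^TJ_aU=tH^{(a)}+o_P(1)$. This proves (C.3) in the finite rank case.

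**Step 3: Gaussian data with general $H$.** Put $C_\ell(z)=(I+zH_\ell)^{1/2}$ and
$$f_p(z)=T(C(z)\cdot Z)-T(Z)-(1-y)^2z^2\Delta^2(\Sigma).$$
For $k\ge1$, the $k$th Taylor coefficient of $f_p$ at zero is a finite sum of terms $\operatorname{tr}(W_1H^{(a_1)}\cdots W_kH^{(a_k)})$, where the $W_i$ are words. We claim that each $W_i$ can be replaced by $\mathsf m(W_i)I$ at a cost $o_P(1)$. This is a form of the cyclic monotone independence of Collins, Hasebe and Sakuma (2018).

Put $W_i'=W_i-\mathsf m(W_i)I$. The error terms have the form $\operatorname{tr}(W_1'B_1\cdots W_j'B_j)$, where the $B_i$ are deterministic, with bounded traces and Frobenius norms.

- For $j=1$, apply Lemma A.1.
- For $j\ge3$, the same lemma applied entrywise gives $\mathrm E\|B_1W_2'B_2\|_F^2=O(1/p)$. The remaining factor is bounded in Frobenius norm.
- For $j=2$, the variance is $O(1/p)$ by concentration. By orthogonal invariance, the mean is $e_1\operatorname{tr}(B_1B_2)+e_2\operatorname{tr}(B_1B_2^T)+e_3\operatorname{tr}B_1\operatorname{tr}B_2$. Each $e_i$ is a covariance of entries of $W_1'$ and $W_2'$, and so is $O(1/p)$.

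Thus, up to $o_P(1)$, each Taylor coefficient is a linear combination of the traces $\operatorname{tr}(H^{(a_1)}\cdots H^{(a_k)})$. The coefficients of this combination are bounded, deterministic and free of $H$. Pass to a subsequence along which they converge.

We have $f_p(0)=0$ and $f_p'(0)=O_P(1)$. The derivative bounds at the start of Appendix B bound $f_p''$ w.o.p. on a fixed complex neighborhood of $[0,1]$. By Vitali's theorem, $f_p$ tends to zero on $[0,1]$ if and only if all its Taylor coefficients do, both in probability.

By Step 2, the limiting linear combinations therefore vanish on every tuple of symmetric matrices of every finite size. The traces are bounded along our sequence $H$, so its Taylor coefficients also tend to zero. Hence $f_p(1)=o_P(1)$, which is (C.3).

The case $k=1$ has a further consequence. Put $\mathsf m_\ell=\mathsf m(\nabla_\ell T(Z)Z_\ell)$. Then $\sum_\ell\mathsf m_\ell J_a(\ell)\to0$ for $a\ge1$. Invariance under common scaling gives $\sum_\ell\mathsf m_\ell=0$. So
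$$\mathsf m_\ell\to0\quad\text{for every }\ell.\tag{C.4}$$

**Step 4: general innovations.** Append to each observation the indicator vector of its sample. The hat matrix of these $N+K$ vectors is the hat matrix of the centered data plus the projection onto the indicators. The latter commutes with every $J_a$. So (C.2) holds for the enlarged hat matrix, up to a deterministic constant.

Single out an enlarged observation $v$ from sample $\ell$. Let $V$ be the matrix of the other observations, let $P$ and $\tilde P$ refer to $V$, and put $x=V(V^TV)^{-1}v$. Define
$$q=x^Tx,\qquad q_a=x^TJ_ax,\qquad q_a'=x^TJ_a\tilde PJ_ax.$$
The full hat matrix is $(P\oplus1)-uu^T$, with $u=(-x,1)/\sqrt{1+q}$. Hence $T$ depends on $v$ only through
$$\varphi=\sum_a\Big\{\frac{(q_a+J_a(\ell))^2}{(1+q)^2}-2\,\frac{q_a'+(1-y)J_a(\ell)^2}{1+q}\Big\}.$$

In terms of the innovation $w$ of $v$, each of the forms $q,q_a,q'_a$ equals $N^{-1}(w^TAw+2d^Tw+c)$, with $A,d,c$ bounded w.o.p. The matrix $A$ differs by $O(1)$ in Frobenius norm from $O_\ell^TWO_\ell$, for a word $W$ and an orthogonal $O_\ell$. Lemma A.1 gives $\mathrm E\sum_j|A_{jj}-\mathsf m(W)|^2=O(1)$. It follows that:

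- the conditional mean of the form is $y\,\mathsf m(W)+o_P(1)$ and does not depend on the law of $w$;
- the conditional covariance of two forms exceeds its Gaussian value by $\beta_\ell y^2\mathsf m(W)\mathsf m(W')/p$, up to $o(1/p)$ in $L^1$.

To evaluate $\mathsf m$, use Gaussian null data, for which $X(X^TX)^{-1/2}$ is Haar distributed and independent of $X^TX$. For $q$ we get $y\,\mathsf m=y/(1-y)+o(1)$. For $q_a$ and $q_a'$, this value is multiplied by $p^{-1}\mathrm E\operatorname{tr}(PJ_a)=0$ and by $p^{-1}\mathrm E\operatorname{tr}(PJ_a\tilde PJ_a)=o(1)$, respectively.

At the point $q=y/(1-y)$, $q_a=q_a'=0$, we have
$$\partial_q\varphi=0,\qquad\partial_q^2\varphi=2(\kappa_\ell^{-1}-1)(1-y)^4 .$$
Expand $e^{i\xi T}$ to second order about the conditional means. The remainder is $O(p^{-3/2})$ by (F1). Replacing one Gaussian observation by the actual one therefore changes $\chi=\mathrm Ee^{i\xi T}$ into
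$$\chi\,\{1+i\xi(\kappa_\ell^{-1}-1)y^2(1-y)^2\beta_\ell/p\}+o(1/p),$$
uniformly over the intermediate samples. Multiplying over all observations gives the stated shift.

Finally, $S^\circ_\ell=e^{c_\ell}S_\ell$ with $c_\ell=O_P(1/p)$, because $\log\det\Sigma_\ell=O(1)$. The first derivatives of $T$ in the $c_\ell$ are $p\,\mathsf m_\ell+O_P(\sqrt p)$, which is $o_P(p)$ by (C.4). The second derivatives are $O_P(p)$. So $T^\circ(S)-T(S)=o_P(1)$. ∎

### C.2. Distant alternatives

**Lemma C.2.** *There is $c>0$ such that $U_p\ge c\rho(\Sigma)-O_P(1)$ uniformly over all populations. If $\rho(\Sigma)$ is bounded, then $U_p=O_P(1)$.*

*Proof.* Write $S_\ell=L_\ell Z_\ell L_\ell^T$, where $L_\ell$ is the Cholesky factor of $\Sigma_\ell$. Absorb a scalar into $D$ and use $\log\det Z_\ell=p\log\gamma_\ell+O_P(1)$. This gives
$$U_p=\sum_{\ell\ge2}\min_B\big\{(1-y_1)\operatorname{tr}(Z_1^{-1}BZ_\ell B^T)-p-2\log\det B\big\}+O_P(1).$$
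Here $B=L_1^{-1}DL_\ell$ is triangular with positive diagonal, and $\rho(\Sigma)=\sum_\ell\min_Bk(B)$.

Put $E=B-I$ and $W=(1-y_1)Z_1^{-1}Z_\ell-I$. The expression in braces equals
$$\operatorname{tr}W+2\langle W,E\rangle+(1-y_1)\operatorname{tr}(Z_1^{-1}EZ_\ell E^T)+2(\operatorname{tr}E-\log\det B).$$
The inverse Wishart mean gives $\mathsf m(W)=O(1/p)$, and $E$ lies in a deterministic space of dimension at most $p+1$. By Lemma A.1, the first two terms are $O_P(1)(1+\|E\|_F)$, uniformly in $B$. By (F2) and (A.1), the sum of the last two lies between $2c\,k(B)$ and $Ck(B)$ w.o.p. Since $\|E\|_F^2\le k(B)$, both assertions follow. ∎

### C.3. Completion of the proofs

If $\rho(\Sigma)\le M$, the standard position satisfies the hypotheses of Proposition C.1. Together with Theorem 2.1 and Lemma 4.1, this shows that $\zeta_p-(1-y)^2\Delta_*^2/\sigma_p$ is asymptotically standard normal. Lemma C.2 gives $\mathrm P(U_p>u_p)\to0$. This proves Theorem 2.2 and Theorem 2.3(i).

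The normal approximation remains uniform over $\rho(\Sigma)\le M_p$ if $M_p\to\infty$ slowly enough. On that set the power is at least $g_p(\Delta_*)-o(1)\ge g_p(\delta)-o(1)$. If $u_p=o(M_p)$, Lemma C.2 shows that the power tends to one uniformly outside that set. This proves Theorem 2.3(ii). ∎

## Appendix D: Proof of Theorem 2.4

Theorems 2.2 and 2.3, applied at levels increasing to $\alpha$, show that the minimax power is at least $g_p(\varepsilon)-o(1)$ in every version of the problem.

For the converse, it suffices to consider centered Gaussian populations and tests that hold their level when the covariance matrices are equal. Rename $n_\ell+1$ as $n_\ell$, which does not affect the limit. Let $X$ be the $N\times p$ data matrix, and put $S_\ell=X_\ell^TX_\ell/n_\ell$.

We reduce the problem by a triangular group, as Giri and Kiefer (1964) did in fixed dimension. A dense Gaussian prior with a compensation for the trace is used in the one sample problem by Hansen, Ploberger and Tong (2026). Our prior also needs a variance profile adapted to the group.

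**Step 1: the prior.** Fix $\varepsilon_1>\varepsilon$ and put
$$h=\frac{\varepsilon_1^2(1-y)^2}{(K-1)y^2},\qquad v_j=\frac{N^2}{(N-j)(N-j+1)},\qquad x_j=\frac{j-1}N.$$
Let $\Theta_1,\dots,\Theta_K$ be independent strictly lower triangular matrices, with independent entries $(\Theta_\ell)_{ji}\sim N(0,hv_iv_j/(N^2\kappa_\ell))$. Let $\Xi_\ell$ be diagonal, with $j$th entry
$$1-\frac{hv_jx_j(\kappa_\ell^{-1}-1)}{N(1-x_j)}.$$
Set $\Sigma_\ell=(I-\Theta_\ell)^{-1}\Xi_\ell(I-\Theta_\ell)^{-T}=I+H_\ell$.

We have $\|\Theta_\ell\|=O_P(p^{-1/2})$ and $\|\Theta_\ell\|_F=O_P(1)$. Hence $\|H_\ell\|=o_P(1)$ and $\operatorname{tr}H_\ell=O_P(1)$. Moreover, $H_\ell$ differs from $H^0_\ell=\Theta_\ell+\Theta_\ell^T$ by $o_P(1)$ in Frobenius norm. Since $\sum_{j\le p}v_j=Ny/(1-y)$,
$$\sum_\ell\kappa_\ell(1-\kappa_\ell)\|H_\ell\|_F^2\to\varepsilon_1^2,\qquad\Delta^2(\Sigma)\to\varepsilon_1^2\quad\text{in probability}.\tag{D.1}$$

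**Step 2: separation from the correlation null.** We claim that, uniformly over deterministic invertible $L$, the tuple $(L\Sigma_\ell L^T)$ has $\delta\ge\varepsilon$ with prior probability tending to one.

We must bound $\Delta(A\cdot\Sigma)$ from below for all $A_\ell=L^{-1}D_\ell L$. Put
$$M_\ell=\Big(\sum_k\kappa_kA_kA_k^T\Big)^{-1/2}A_\ell,\qquad B_{k\ell}=M_k^TM_\ell,$$
$$E_\ell=M_\ell M_\ell^T-I,\qquad Y_\ell=M_\ell H_\ell M_\ell^T.$$
Then $\|M_\ell\|\le\kappa_\ell^{-1/2}$ and $\sum_\ell\kappa_\ell E_\ell=0$. Let $\eta=\max_\ell\|H_\ell\|$ and $f^2=\sum_\ell\kappa_\ell\|E_\ell\|_F^2$. The pooled matrix of $A\cdot\Sigma$ is at most $(1+\eta)\sum_k\kappa_kA_kA_k^T$, so
$$\begin{aligned}(1+\eta)^2\Delta^2(A\cdot\Sigma)\ge{}&f^2+2\sum_\ell\kappa_\ell\langle E_\ell,Y_\ell\rangle+\sum_\ell\kappa_\ell(1-\kappa_\ell)\|Y_\ell\|_F^2\\&-\sum_{k\ne\ell}\kappa_k\kappa_\ell\langle Y_k,Y_\ell\rangle .\end{aligned}\tag{D.2}$$
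Since $\|B_{\ell\ell}-I\|_F=\|E_\ell\|_F$, we have $\|Y_\ell\|_F^2\ge\|H_\ell\|_F^2-o_P(1)f$. The cross terms are
$$\langle E_\ell,Y_\ell\rangle=\langle B_{\ell\ell}^2-B_{\ell\ell},H_\ell\rangle,\qquad\langle Y_k,Y_\ell\rangle=\langle B_{\ell k}H_kB_{k\ell},H_\ell\rangle .$$

The entries of the $B_{k\ell}$ are bounded rational functions of degree $O(p)$ in the $Kp$ scale parameters, with a positive denominator. Compare every entry with a grid of spacing $p^{-2}$. This involves $O(p^4)$ polynomials.

Now $m$ polynomials of degree at most $d$ in $r\le m$ variables have at most $(Cdm/r)^r$ sign patterns [Warren (1968), Pollack and Roy (1993)]. So the set of tuples $(B_{k\ell})$ has a $1/p$-net in Frobenius norm with at most $e^{Cp\log p}$ elements, whatever $L$ is.

For a matrix $B$ independent of $H^0_\ell$, the Gaussian tail bound gives
$$\mathrm P\big(|\langle B,H_\ell^0\rangle|>p^{-1/3}\|B\|_F\big)\le2e^{-cp^{4/3}}.$$
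A union bound over the net shows that the cross terms are $o_P(1)(1+f)$, uniformly in $A$. By (D.1), the right side of (D.2) is at least
$$\varepsilon_1^2+f^2-o_P(1)(1+f)\ge\varepsilon_1^2-o_P(1).$$
This proves the claim.

**Step 3: invariance.** Let $\mathrm P_0$ be the standard Gaussian law of $X$, and let $\mathrm P_1$ be its law under the prior. The unit lower triangular matrices act by $X\mapsto XL^T$. A maximal invariant is the sequence $\mathbf r$ of residuals of each column on the preceding columns.

This group is nilpotent and hence amenable. By the Hunt–Stein theorem [Lehmann and Romano (2005), Theorem 8.5.1], for every test $\phi$ there is a test $\psi(\mathbf r)$ with
$$\mathrm E_0\psi\le\sup_L\mathrm E_0\phi(XL^T),\qquad\mathrm E_1\psi\ge\inf_L\mathrm E_1\phi(XL^T).$$
By Step 2, it suffices to prove $\mathrm E_1\psi\le g_p(\varepsilon_1)+o(1)$ whenever $\mathrm E_0\psi\le\alpha$.

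**Step 4: the second moment.** Write the first $j-1$ columns as $QU$, by the QR decomposition, and put
$$\Psi_j=N^{-1}(1-x_j)\,U\operatorname{diag}(v_1,\dots,v_{j-1})U^T.$$
By (C.1), the conditional law of column $j$ under $\mathrm P_1$ is $N(0,I+V_j)$, where
$$V_j=\frac{hv_j}{N(1-x_j)}\Big\{Q\Psi_jQ^T+\sum_aJ_a(Q\Psi_jQ^T-x_jI)J_a\Big\}.$$
Replace $V_j$ by zero when $\|U\|>3\sqrt N$. This changes $\mathrm P_1$ by $o(1)$ in total variation and ensures $\|V_j\|\le C/N$.

Let $\Lambda$ be the likelihood ratio of the modified law with respect to $\mathrm P_0$. Its $j$th factor has conditional fourth moment
$$\det(I+V_j)^{-3/2}\det(I-3V_j)^{-1/2}\le e^{C/N}.$$
So $\mathrm E_0\Lambda^4\le C$.

Let $X$ and $X'$ have law $\mathrm P_0$, share $\mathbf r$, and be conditionally independent given $\mathbf r$. Then $\bar\Lambda=\mathrm E_0[\Lambda\mid\mathbf r]$ satisfies $\mathrm E_0\bar\Lambda^2=\mathrm E\Lambda\Lambda'$. Given the preceding columns of both copies, their $j$th columns share exactly the component in the range of $\Pi=I-QQ^T$. The conditional mean of the product of the two $j$th factors is therefore
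$$\det(I-\Pi V_j\Pi V_j')^{-1/2}=:e^{a_j},\qquad a_j=\tfrac12\operatorname{tr}(\Pi V_j\Pi V_j')+O(N^{-3}).$$
In particular, $\mathrm E[\Lambda\Lambda'\exp(-\sum_ja_j)]=1$.

Under $\mathrm P_0$, we have $U_{ii}^2\sim\chi^2_{N-i+1}$, and the entries of $U$ above the diagonal are standard normal and independent of $\mathbf r$. The weights were chosen to satisfy
$$v_i(N-i+1)+\sum_{i<k<j}v_k=\frac N{1-x_j}\qquad(i<j).$$
Hence $\mathrm E_0[\Psi_j\mid\mathbf r]=I+o_P(1)$ in spectral norm. By conditional independence and Gaussian concentration, replacing $\Psi_j$ and $\Psi_j'$ by $I$ changes $a_j$ by $o(1/N)$ in $L^1$, uniformly in $j$.

The first term of $V_j$ is annihilated by $\Pi$. For the others, put $\tilde P=QQ^T-x_jI$, so that $\Pi=(1-x_j)I-\tilde P$. Freeness gives
$$\tau(\Pi J_a\tilde PJ_a\Pi J_{a'}\tilde PJ_{a'})=1_{\{a=a'\}}x_j(1-x_j)^3+o_P(1),$$
because every term in which a factor $\Pi$ is replaced by $\tilde P$ vanishes in the limit. This holds along any sequence of indices $j$, and the traces are bounded. Summing over $j$,
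$$\sum_ja_j=\frac{h^2(K-1)}2\int_0^y\frac{x\,dx}{(1-x)^3}+o_P(1)=\theta^2+o_P(1),\qquad\theta=\lim\frac{(1-y)\varepsilon_1^2}{2y\sqrt{K-1}}.$$
For any $\eta>0$, the Cauchy–Schwarz inequality now gives
$$\mathrm E_0\bar\Lambda^2\le e^{\theta^2+\eta}+C\,\mathrm P\Big(\sum_ja_j>\theta^2+\eta\Big)^{1/2}.$$
Thus $\limsup\mathrm E_0\bar\Lambda^2\le e^{\theta^2}$.

**Step 5: the power bound.** The statistic $\zeta=T(S)/\sigma_p$ is a function of $\mathbf r$. By Proposition C.1 and (D.1), it converges in law to $N(0,1)$ under $\mathrm P_0$ and to $N(\theta,1)$ under $\mathrm P_1$.

Let $\xi$ be standard normal and put $\Lambda_\infty=e^{\theta\xi-\theta^2/2}$. For bounded continuous $f$, we have $\mathrm E_0[\bar\Lambda f(\zeta)]\to\mathrm E[\Lambda_\infty f(\xi)]$. Since $\mathrm E\Lambda_\infty^2=e^{\theta^2}$, Step 4 yields
$$\limsup\mathrm E_0\{\bar\Lambda-f(\zeta)\}^2\le\mathrm E\{\Lambda_\infty-f(\xi)\}^2.$$
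The right side can be made arbitrarily small. So $\mathrm E_0(\bar\Lambda-c)_+\to\mathrm E(\Lambda_\infty-c)_+$ for every $c$. Taking $c=e^{\theta q_{1-\alpha}-\theta^2/2}$, we obtain
$$\mathrm E_1\psi\le c\alpha+\mathrm E_0(\bar\Lambda-c)_++o(1)\to\Phi(\theta-q_{1-\alpha}).$$
Letting $\varepsilon_1\downarrow\varepsilon$ completes the proof. ∎
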